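# The price of not looking ahead in robust utility maximization under convex portfolio constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an investor with logarithmic utility of terminal wealth and an entropy penalty for model uncertainty, without consumption or discounting. The amounts invested must lie in a closed convex set $K$ containing $0$. The market coefficients are deterministic, and the relative risk is bounded by one. If $K$ is a cone, the optimal strategy is an explicit function of current wealth and current coefficients. For every other $K$ and every large horizon $T$, we prove that each rule which ignores the future coefficients loses at least a constant times $T^{1/3}$ of robust utility in some market. The bound persists if the rule sees the coefficients $T^{2/3}$ units of time in advance. The markets used have constant relative risk and a piecewise constant volatility whose range grows with $T$. We also construct a forward rule whose loss is $O(T^{1/3})$, uniformly in $K$ and in the dimension, so the exponent is exact.

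**Key words:** Robust utility maximization, convex constraints, model uncertainty, minimax regret, myopic strategy, duality, forward-backward system.

**MSC Classification (2020):** 91G10, 93E20, 60G44.

## 1. Introduction

Merton [14] found that an investor with constant relative risk aversion should keep a fixed proportion of wealth in the risky asset. When the coefficients are deterministic functions of time, the proportion at time $t$ involves only the coefficients at time $t$. Cvitanić and Karatzas [5] showed that this remains true under convex constraints on the proportions. Such an investor has no use for a forecast of the coefficients; see also Dokuchaev [6].

Matoussi, Mezghani and Mnif [13] require instead that the *amounts* invested lie in a closed convex set $K$. They use the entropic criterion of Anderson, Hansen and Sargent [1] and Bordigoni, Matoussi and Schweizer [2], and describe the optimum by a forward-backward system. Both of their examples concern the problem

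$$
\sup_H\ \inf_Q\ E_Q\Big[\log X_T^H+\beta\log\frac{dQ}{dP}\Big].\tag{1.1}
$$

In the first example $K$ is a line, and the optimal amount is explicitly $\frac{\beta}{1+\beta}\frac{b}{\sigma^2}X_t$. In the second $K$ is an interval, and the analysis ends with an HJB equation. We ask how far the first example can be extended. Can the backward part of the system be removed, at least approximately?

We answer this question for (1.1), in markets with deterministic coefficients and relative risk bounded by one. A *forward rule* may use the whole past and present of prices and coefficients, but not the future coefficients. Its regret is the robust utility it loses against the optimum. We prove that the minimax regret over a horizon $T$ is zero if $K$ is a cone, and **of exact order $T^{1/3}$ for every other $K$**. The certainty equivalent is thus divided by $\exp(\Theta(T^{1/3}))$. The lower bound needs volatility levels that are not bounded uniformly in $T$.

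We also examine the obvious extension of the explicit formula, which projects it on $K$. If $K$ is not a cone, this rule has a worst-case regret at least linear in $T$. Without model uncertainty, the corresponding rule loses at most $\log(1+T/4)$.

Duality for constraints on amounts or on numbers of shares was developed by Cuoco [4] and by Larsen and Žitković [12]. Grossman and Vila [9] observed that a leverage constraint which may bind later changes the optimal position now. The closest work to ours is that of Pirvu and Žitković [18]. They proved that the projected Merton portfolio maximizes the long-run growth rate under a class of wealth-dependent risk limits, without model uncertainty. These papers do not give a lower bound valid for all forward rules, and we know of no earlier minimax rate for this problem. The value of lookahead has been bounded in a consumption problem with unknown income [16]. In the theory of universal portfolios [3, 17, 21], regret comes from ignorance of the next return. Here the law of the next return is known exactly, and the benchmark is an adapted strategy.

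Several ingredients of our proofs are borrowed. The division of time into $T^{1/3}$ blocks with slowly increasing parameters follows the lower bounds for isotonic regression; see Kotłowski, Koolen and Malek [11]. Replicating the best portfolio in hindsight is an idea of Ordentlich and Cover [17], which goes back to Shtarkov [20]. Haugh, Kogan and Wang [10] used a candidate strategy to generate an auxiliary market and hence an upper bound. Confinement to a tube of width $T^{1/3}$ is familiar from branching Brownian motion [7].

Two steps are specific to our problem. The first is a family of markets in which the losses of successive blocks accumulate. The second is the observation that each single trajectory of a suitable forward rule gives a deterministic dual bound on the value.

Section 2 sets up the model and states the main theorem. The lower bound is proved in Section 3, and the forward rule is constructed in Section 4. Section 5 treats the projected formula in three examples. A Gaussian estimate is left to the Appendix.

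## 2. Problem formulation

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$, with augmented filtration $(\mathcal F_t)_{0\le t\le T}$. A prime denotes transposition. The bond is constant, and the risky assets satisfy $dS_t=\operatorname{diag}(S_t)(b_t\,dt+\sigma_t\,dW_t)$. We make two assumptions.

**(H1)** The set $K\subset\mathbb R^d$ is closed, convex and contains $0$.

**(H2)** The functions $b$ and $\sigma$ are deterministic, measurable and bounded on $[0,T]$. The matrix $\sigma_t$ is invertible, and the relative risk $\theta_t=\sigma_t^{-1}b_t$ satisfies $|\theta_t|\le1$.

A pair $(b,\sigma)$ satisfying (H2) is called a *market*. The bounds on $b$ and $\sigma$ may depend on the market.

If $H_t$ is the vector of amounts invested, we call $\eta_t=\sigma_t'H_t$ the *exposure*. The constraint $H_t\in K$ reads $\eta_t\in\Gamma_t:=\sigma_t'K$, and the wealth satisfies

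$$
dX_t=\eta_t'(dW_t+\theta_t\,dt),\qquad X_0=x>0.
$$

A progressively measurable strategy is *admissible* if $\eta_t\in\Gamma_t$, $\int_0^T|\eta_t|^2dt<\infty$ and $X\ge0$.

We fix $\beta\in(0,\infty)$ and put $\varepsilon=1/\beta$ and $\gamma=1+\varepsilon$. The robust utility and the value are

$$
Y(H)=-\beta\log E\big[X_T^{-\varepsilon}\big],\qquad V=\sup_{H\text{ admissible}}Y(H).
$$

**Remark 2.1.** By the Gibbs variational formula, $Y(H)$ is the infimum in (1.1) when $|\log X_T|$ has exponential moments of all orders, as is required in [13]. Every admissible strategy that we construct has this property. Our results therefore also hold if it is added to the definition of admissibility. No theorem of [13] is used below.

**Definition 2.1.** Let $\lambda\ge0$. A *rule with lookahead $\lambda$* assigns an admissible strategy to each market, subject to one condition. If two markets agree on $[0,t+\lambda)\cap[0,T]$, their strategies agree $ds\otimes dP$-a.e. on $[0,t)$. The rule may depend on $K,\beta,x$ and $T$. A *forward rule* is a rule with lookahead $0$. The minimax regret is

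$$
\mathcal R(T,\lambda)=\inf_{\text{rules with lookahead }\lambda}\ \sup_{\text{markets}}\ \big(V-Y(H)\big).
$$

Our main result is the following.

**Theorem 2.1.** *Assume (H1), and let markets be defined by (H2). Let $0<\beta<\infty$, $x>0$, $T\ge1$ and $\lambda\ge0$.*

*(i) If $K$ is a cone, then $\mathcal R(T,\lambda)=0$.*

*(ii) If $K$ is not a cone, then*

$$
\mathcal R(T,\lambda)\ \ge\ c_\beta\min\{T^{1/3},\,T/\lambda\}-\beta-2,
$$

*where $c_\beta>0$ depends only on $\beta$, and $T/0=\infty$.*

*(iii) For every $K$,*

$$
\mathcal R(T,\lambda)\le\mathcal R(T,0)\le6(1+\beta)(T+1)^{1/3}.
$$

*In particular, if $K$ is not a cone, then $\mathcal R(T,\lambda)$ is of exact order $T^{1/3}$ as $T\to\infty$, uniformly over $0\le\lambda\le T^{2/3}$.*

Part (i) is classical, and its proof is recalled in Example 5.1.

**Remark 2.2.** Part (ii) uses finitely many markets of the form $(b_t,\sigma_t)=k_t(b_0,\sigma_0)$, where $k$ is a positive step function. Equivalently, the market is a fixed Black–Scholes market and the position limit $k_tK$ is revised at known dates. The constant $c_\beta$ given by our proof is very small. We do not claim that the order $T/\lambda$ is sharp for $\lambda\gg T^{2/3}$.

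## 3. Lower Bound for the Regret

In this section $K$ satisfies (H1) and is not a cone. We first extract a one-dimensional position limit from $K$. Let $e_1$ be the first coordinate vector.

**Lemma 3.1.** *There exist $b_0$ and $\sigma_0$ such that, for every positive step function $k$, the market $k_t(b_0,\sigma_0)$ satisfies*

$$
\theta_t=e_1,\qquad \eta'e_1\le k_t\ \text{ for all }\eta\in\Gamma_t,\qquad ye_1\in\Gamma_t\ \text{ for }0\le y\le k_t.
$$

**Proof.** Choose $H_0\in K$ and $c>1$ with $cH_0\notin K$. Let $H^*$ be the projection of $cH_0$ on $K$, and put $v=cH_0-H^*\ne0$. Then $v'H\le v'H^*$ for all $H\in K$. Moreover

$$
v'H^*+|v|^2=c\,v'H_0\le c\,v'H^*,
$$

so $v'H^*>0$. Put $b_0=v/(v'H^*)$. Let $\sigma_0$ have $b_0$ as its first column and a basis of $(H^*)^\perp$ as its other columns. This matrix is invertible, $\sigma_0e_1=b_0$ and $\sigma_0'H^*=e_1$. The claims follow because $b_0'H\le1$ on $K$ and $K$ contains the segment $[0,H^*]$. ∎

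### 3.1. A family of markets

Put $\ell=64\gamma(1+\beta)$. Take integers $n\ge1$ and $m\ge4$, and real numbers satisfying

$$
h\ge n,\qquad L=m^2h^2,\qquad \bar L\ge\ell L,\qquad T=n(L+\bar L),\qquad\Lambda>0.\tag{3.1}
$$

Define

$$
\Delta=\frac{\varepsilon}{2h},\qquad s_i=\varepsilon-(n-i)\Delta\quad(0\le i\le n),\qquad a_i=\frac1{1+s_{i-1}}\quad(1\le i\le n).
$$

Thus $\varepsilon/2\le s_0<\dots<s_n=\varepsilon$ and $1/\gamma\le a_i\le1$. For $(j_1,\dots,j_n)\in\{0,\dots,m-1\}^n$, set

$$
M_0=x,\qquad M_i=M_{i-1}\,e^{a_i^2L/2+j_ih},\qquad r_i=M_i^{-\Delta}e^{-(1-a_i)L/2}.
$$

Since $mh=\sqrt L\le L/2$, we have $M_i\le e^LM_{i-1}$.

The market indexed by $(j_1,\dots,j_n)$ has $n$ rounds. Round $i$ begins with an *open phase* of length $L$, on which $k_t=\Lambda$. It ends with a *capped phase* of length $\bar L$, on which $k_t=M_i/\bar L$.

The capped phase acts roughly as a payment of $M_i$. An investor who knows $M_i$ can concentrate her budget, during the open phase, on the outcomes where her wealth is comparable to $M_i$. A rule which does not know $M_i$ has to share its budget among $m$ candidates.

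When working in round $i$, we write $s=s_{i-1}$, $\bar s=s_i$, $a=a_i$ and $M=M_i$. The round starts at $t_0$, and we put

$$
t_2=t_0+L,\qquad t_1=t_2-h^2,\qquad t_3=t_2+\bar L.
$$

Let $\widetilde W_t=W_t^1+t$. For $t_0\le t\le t_2$, define

$$
\widehat W_t=\widetilde W_t-\widetilde W_{t_0}-a(t-t_0),\qquad G_t=\exp\big(a\widehat W_t+a^2(t-t_0)/2\big).
$$

Because $sa=1-a$, the formula

$$
d\widehat Q=e^{(1-a)L/2}\,G_{t_2}^{-s}\,dP\tag{3.2}
$$

defines the Girsanov measure under which $\widehat W$ is a Brownian motion on $[t_0,t_2]$. For any admissible wealth process, Itô's formula gives

$$
d(X/G)=G^{-1}(\eta-aXe_1)'\big(dW+(1-a)e_1dt\big).
$$

Hence $X/G$ is a nonnegative $\widehat Q$-supermartingale on $[t_0,t_2]$. In the capped phase, $X$ is nonnegative and has drift at most $M/\bar L$, so

$$
E[X_{t_3}\mid\mathcal F_{t_2}]\le X_{t_2}+M.\tag{3.3}
$$

### 3.2. The informed investor

**Proposition 3.1.** *There is a constant $C_1$, depending only on $\beta$, with the following property. Given $n,m,h,\bar L$ as in (3.1), for all sufficiently large $\Lambda$, each of the $m^n$ markets satisfies*

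$$
e^{-\varepsilon V}\le3^\varepsilon x^{-s_0}\prod_{i=1}^n\big(C_1m^{-1-\varepsilon/2}r_i\big).
$$

**Proof.** Put

$$
U_i(y)=y^{-s_i}+M_i^{\varepsilon-s_i}y^{-\varepsilon}.
$$

We use only exposures that are nonnegative multiples of $e_1$, and we ignore the limit $\Lambda$ until the last step. Starting round $i$ with wealth $y>0$, we shall obtain

$$
E[U_i(X_{t_3})\mid\mathcal F_{t_0}]\le C_1m^{-1-\varepsilon/2}r_i\,U_{i-1}(y).\tag{3.4}
$$

In the first two steps, expectations are conditional on $\mathcal F_{t_0}$.

⋆ *First step: the open phase.* Define

$$
\zeta=\frac{my}{8\gamma}G_{t_2},\qquad z=\log(\zeta/M),\qquad g=\zeta e^{-|z|/(4h)}.
$$

Under $\widehat Q$, the variable $z$ is Gaussian with standard deviation $amh\ge mh/\gamma$. Its density is at most $\gamma/(2mh)$, so

$$
E_{\widehat Q}\big[e^{-c|z|}\big]\le\frac{\gamma}{mhc}\qquad(c>0).\tag{3.5}
$$

The claim $g$ is a function of $\widetilde W_{t_2}-\widetilde W_{t_0}$ whose logarithmic derivative lies in $[0,2]$. It is therefore replicated with an exposure between $0$ and twice its current value. Its price is $E_{\widehat Q}[g/G_{t_2}]$, which is at most $y/2$ by (3.5). We buy it and keep the rest in the bond. Then $f:=X_{t_2}\ge y/2+g$.

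If $z\le0$, then $\zeta^s(g+M)^{-\bar s}\le M^{-\Delta}e^{-s|z|}$, and $s\ge\Delta$. If $z\ge0$, then $\zeta^sg^{-\bar s}\le M^{-\Delta}e^{-\Delta z/2}$, because $\bar s/(4h)\le\Delta/2$. In both cases

$$
\zeta^s(g+M)^{-\bar s}\le M^{-\Delta}e^{-\Delta|z|/2}.
$$

By (3.2) and (3.5),

$$
E\big[(f+M)^{-\bar s}\big]\le r_i\Big(\frac{8\gamma}{my}\Big)^s\frac{4\gamma\beta}{m}\le4\gamma\beta(8\gamma)^\varepsilon\,m^{-1-\varepsilon/2}r_i\,y^{-s}.\tag{3.6}
$$

⋆ *Second step: the capped phase.* Consider the call

$$
\chi=\frac M{\bar L}\Big(\widetilde W_{t_3}-\widetilde W_{t_2}-\frac{\bar L}2\Big)^+.
$$

Its replicating exposure lies in $[0,M/\bar L]$. Its price is $M\bar L^{-1/2}E(\mathcal N-\sqrt{\bar L}/2)^+\le Me^{-\bar L/8}$, where $\mathcal N$ is standard normal. Under $P$ we have $\chi\ge M/4$, except on an event which is independent of $\mathcal F_{t_2}$ and has probability at most $e^{-\bar L/32}$.

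We buy $\nu=\min\{1,fe^{\bar L/8}/(2M)\}$ calls, at a cost of at most $f/2$. Then $X_{t_3}\ge f/2+\nu\chi$.

If $X_{t_3}\ge(f+M)/4$, then $U_i(X_{t_3})\le2\cdot4^\varepsilon(f+M)^{-\bar s}$. Otherwise $f<M$ and $X_{t_3}<M$, so that $U_i(X_{t_3})\le2M^{\varepsilon-\bar s}X_{t_3}^{-\varepsilon}$. In this second case, either the exceptional event occurs, or $\nu<1$ and $X_{t_3}\ge fe^{\bar L/8}/8$. Consequently

$$
E[U_i(X_{t_3})\mid\mathcal F_{t_2}]\le2\cdot4^\varepsilon(f+M)^{-\bar s}+2\cdot8^\varepsilon M^{\varepsilon-\bar s}f^{-\varepsilon}\big(e^{-\bar L/32}+e^{-\varepsilon\bar L/8}\big).
$$

By the choice of $\ell$, the last bracket is at most $2e^{-2\gamma L}$. We also have

$$
f\ge y/2,\qquad M^{\varepsilon-\bar s}=M^{-\Delta}M^{\varepsilon-s}\le r_ie^{\gamma L}M_{i-1}^{\varepsilon-s},\qquad e^{-\gamma L}\le m^{-1-\varepsilon/2}.
$$

The second term is therefore at most $4\cdot16^\varepsilon m^{-1-\varepsilon/2}r_iM_{i-1}^{\varepsilon-s}y^{-\varepsilon}$. Together with (3.6), this proves (3.4).

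⋆ *Third step: iteration and truncation.* Let $X$ be the wealth obtained over the $n$ rounds. It is positive and continuous, and it does not depend on $\Lambda$. Since $U_0(x)=2x^{-s_0}$ and $U_n(y)=2y^{-\varepsilon}$, inequality (3.4) yields

$$
E[X_T^{-\varepsilon}]\le x^{-s_0}\prod_{i=1}^n\big(C_1m^{-1-\varepsilon/2}r_i\big).
$$

Let $\varrho$ be the first time at which $X\ge\Lambda/2$. By Lemma 3.1, $X^\Lambda_t=(x+X_{t\wedge\varrho})/2$ is an admissible wealth process. It is bounded, and it is at least $x/2$. Bounded convergence gives

$$
\lim_{\Lambda\to\infty}E\big[(X_T^\Lambda)^{-\varepsilon}\big]\le2^\varepsilon E[X_T^{-\varepsilon}].
$$

There are only $m^n$ index sequences, so one threshold for $\Lambda$ serves them all. ∎

### 3.3. The investor with limited lookahead

**Proposition 3.2.** *There are constants $c_1>0$ and $h_0\ge1$, depending only on $\beta$, with the following property. Assume (3.1), $h\ge h_0$ and $\lambda\le h^2$. For every rule with lookahead $\lambda$, there is one of the $m^n$ markets in which*

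$$
E[X_T^{-\varepsilon}]\ge x^{-s_0}\prod_{i=1}^n\big(c_1m^{-1}r_i\big).
$$

**Proof.** Let $X^{(i)}$ be the wealth of the rule at the end of round $i$, with $X^{(0)}=x$. Define

$$
\bar X_i=\max\{X^{(i)},M_i\},\qquad A_i=\{\bar X_i\le e^{3h}M_i\},\qquad\Phi_i=E\big[\bar X_i^{-s_i}\mathbf 1_{A_i}\big].
$$

Since $\lambda\le h^2<L$, these objects depend only on $j_1,\dots,j_i$. We have $\Phi_0=x^{-s_0}$ and $\Phi_n\le E[X_T^{-\varepsilon}]$. It is therefore enough, given $j_1,\dots,j_{i-1}$ with $\Phi_{i-1}>0$, to choose $j_i$ so that

$$
\Phi_i\ge c_1m^{-1}r_i\Phi_{i-1}.\tag{3.7}
$$

⋆ *First step: the choice of $j_i$.* Put $\zeta_t=\bar X_{i-1}G_t$, and define a probability measure by

$$
d\mu=\Phi_{i-1}^{-1}\bar X_{i-1}^{-s}\mathbf 1_{A_{i-1}}\,d\widehat Q=\Phi_{i-1}^{-1}e^{(1-a)L/2}\zeta_{t_2}^{-s}\mathbf 1_{A_{i-1}}\,dP.\tag{3.8}
$$

Under $\mu$, the process $\widehat W$ is a Brownian motion independent of $\mathcal F_{t_0}$. Moreover, $X/\zeta$ is a supermartingale on $[t_0,t_2]$ whose initial value is at most $1$. Consider the disjoint events

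$$
D_j=\Big\{\log\frac{\bar X_{i-1}}{M_{i-1}}+a\widehat W_{t_1}\in[jh,(j+1)h)\Big\},\qquad0\le j<m.
$$

All markets with the given $j_1,\dots,j_{i-1}$ agree before $t_2$. Since $t_1+\lambda\le t_2$, the variable $X_{t_1}$ is the same in all of them. Hence there is an index $j$ such that

$$
E_\mu\big[(X_{t_1}/\zeta_{t_1})\mathbf 1_{D_j}\big]\le1/m.
$$

We take $j_i=j$. The supermartingale property then gives

$$
E_\mu\big[(X_{t_2}/\zeta_{t_2})\mathbf 1_{D_j}\big]\le1/m.\tag{3.9}
$$

⋆ *Second step: the probability of the chosen event.* Under $\mu$, the term $\log(\bar X_{i-1}/M_{i-1})$ lies in $[0,3h]$. Given $\mathcal F_{t_0}$, the event $D_j$ therefore requires $a\widehat W_{t_1}$ to lie in an interval of length $h$ inside $[-mh,mh]$. This centered Gaussian variable has standard deviation between $mh/(2\gamma)$ and $mh$. Thus $\mu(D_j)\ge\varphi(2\gamma)/m$, where $\varphi$ is the standard normal density.

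Put $D=D_j\cap\{0\le\widehat W_{t_2}-\widehat W_{t_1}\le h\}$ and $c_0=\varphi(2\gamma)/3$. Then

$$
\mu(D)\ge c_0/m,\qquad M\le\zeta_{t_2}\le e^{2h}M\quad\text{on }D.\tag{3.10}
$$

⋆ *Third step: the end of the round.* The density (3.8) is $\mathcal F_{t_2}$-measurable, so (3.3) also holds under $\mu$. By (3.9) and (3.10),

$$
E_\mu\big[(X_{t_3}/\zeta_{t_2})\mathbf 1_D\big]\le1/m+\mu(D)\le(1+1/c_0)\,\mu(D).
$$

Let $C_0=2(1+1/c_0)$ and $h_0=\log C_0$. By Markov's inequality, the event

$$
D^*=D\cap A_{i-1}\cap\{X_{t_3}\le C_0\zeta_{t_2}\}
$$

satisfies $\mu(D^*)\ge c_0/(2m)$. On $D^*$ we have $\bar X_i\le C_0\zeta_{t_2}\le e^{3h}M$, so $D^*\subset A_i$. Since $2h\Delta=\varepsilon$, we also have on $D^*$

$$
\bar X_i^{-\bar s}\ge C_0^{-\varepsilon}\zeta_{t_2}^{-\Delta}\zeta_{t_2}^{-s}\ge(eC_0)^{-\varepsilon}M^{-\Delta}\zeta_{t_2}^{-s}.
$$

Integrating over $D^*$ and using (3.8) gives $\Phi_i\ge(eC_0)^{-\varepsilon}r_i\Phi_{i-1}\mu(D^*)$. This is (3.7), with $c_1=c_0(eC_0)^{-\varepsilon}/2$. ∎

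**Proof of Theorem 2.1 (ii).** Fix $m\ge4$, depending only on $\beta$, such that $c_1m^{\varepsilon/2}/C_1\ge e$. Put

$$
h=h_0\max\{T^{1/3},\sqrt\lambda\},\qquad n=\Big\lfloor\frac{T}{(1+\ell)m^2h^2}\Big\rfloor.
$$

Then $n\le T/h^2\le h$. If $n\ge1$, the conditions (3.1) hold with $\bar L=T/n-L$. Choose $\Lambda$ as in Proposition 3.1. By the two propositions, every rule with lookahead $\lambda$ has a market in which

$$
V-Y(H)\ge\beta n\log\frac{c_1m^{\varepsilon/2}}{C_1}-\log3\ge\beta n-\log3.
$$

The inequality $V-Y(H)\ge\beta n-\log3$ is trivial if $n=0$. The result follows with $c_\beta=\beta/((1+\ell)m^2h_0^2)$. ∎

## 4. Duality and a Forward Strategy

We now prove Theorem 2.1 (iii), for any $K$ satisfying (H1). Put $N=\lfloor T\rfloor+1$. Let $\mathcal D$ be the set of nonincreasing functions $a:[0,N)\to[1/\gamma,1]$ that are constant on each interval $[j,j+1)$, $j$ an integer.

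### 4.1. A deterministic dual bound

Let $\vartheta:[0,T]\to\mathbb R^d$ be a measurable deterministic function with $|\vartheta_t|\le1$. Define

$$
\tau_t=\int_0^t|\vartheta_r|^2dr,\qquad\iota_t=\sup_{\eta\in\Gamma_t}\eta'(\theta_t-\vartheta_t)\ge0.\tag{4.1}
$$

In the notation of [13], $\vartheta=\theta+\sigma^{-1}\nu$ and $\iota=\delta^{supp}(\nu)$. As in [4], we regard $\iota$ as an income received in an auxiliary market with relative risk $\vartheta$. Assume that $\iota$ is integrable, and group the income according to the clock $\tau$:

$$
I_0=x,\qquad I_j=\int_0^T\iota_t\mathbf 1_{\{j-1\le\tau_t<j\}}\,dt\quad(1\le j\le N),\qquad u_j=j\wedge\tau_T.\tag{4.2}
$$

For a step function $a$, put

$$
\Sigma(a)=\sum_{j=0}^NI_j\exp\Big(\frac12\int_{u_j}^{\tau_T}a^2\,du\Big),\qquad\Psi(a)=\log\Sigma(a)+\frac\beta2\int_0^{\tau_T}(1-a)^2\,du.
$$

**Lemma 4.1.** *Assume (H1) and (H2). For every $\vartheta$ as above and every $a\in\mathcal D$,*

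$$
V\le\Psi(a)+C_N,\qquad\text{where }C_N=\tfrac12+\tfrac{13}4(1+\beta)N^{1/3}.
$$

**Proof.** Put $\alpha_t=a(\tau_t)$. Let $\widetilde P$ and $Q$ have the density processes $\mathcal E(-\int\vartheta'dW)$ and $\mathcal E(-\int(1-\alpha)\vartheta'dW)$ with respect to $P$. The process

$$
Z_t=\int_0^t\vartheta'dW+\int_0^t(1-\alpha)\,d\tau
$$

is a continuous $Q$-martingale with bracket $\tau$. On $\mathcal F_t$,

$$
\log\frac{dQ}{d\widetilde P}=\int_0^t\alpha\,dZ+\frac12\int_0^{\tau_t}a^2du,\qquad\log\frac{dQ}{dP}=-\int_0^t(1-\alpha)\,dZ+\frac12\int_0^{\tau_t}(1-a)^2du.\tag{4.3}
$$

Let $\kappa=N^{1/3}$, $\varsigma=\inf\{t:|Z_t|\ge\kappa\}$ and $A=\{\varsigma>T\}$. The process $\cos(\pi Z/(2\kappa))\exp(\pi^2\tau/(8\kappa^2))$, stopped at $\varsigma$, is a bounded $Q$-martingale. It starts at $1$ and vanishes at $\varsigma$. Therefore

$$
Q(A)\ge\exp\big(-\pi^2N/(8\kappa^2)\big).\tag{4.4}
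$$

Since $\alpha$ is nonincreasing with values in $[0,1]$, summation by parts gives, on $\{\varsigma>t\}$,

$$
\Big|\int_0^t\alpha\,dZ\Big|\le\kappa,\qquad\Big|\int_0^t(1-\alpha)\,dZ\Big|\le2\kappa.\tag{4.5}
$$

In particular, $\widetilde P(\varsigma>t)\le\exp(\kappa-\frac12\int_0^{\tau_t}a^2du)$.

Let $X$ be an admissible wealth process. By (4.1),

$$
0\le X_t\le x+\int_0^t\eta'(dW+\vartheta\,dr)+\int_0^t\iota\,dr.
$$

The stochastic integral is a $\widetilde P$-local martingale bounded from below, hence a supermartingale. It follows that

$$
E_{\widetilde P}[X_T\mathbf 1_A]\le E_{\widetilde P}[X_{T\wedge\varsigma}]\le x+\int_0^T\iota_t\widetilde P(\varsigma>t)\,dt\le e^{\kappa+1/2}\sum_{j=0}^NI_j\exp\Big(-\frac12\int_0^{u_j}a^2du\Big).
$$

The last step uses $\tau_t\ge u_j-1$ on the set defining $I_j$. By (4.3) and (4.5), we obtain $E_Q[X_T\mathbf 1_A]\le e^{2\kappa+1/2}\Sigma(a)$. The same relations and Jensen's inequality under $Q(\,\cdot\mid A)$ give

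$$
E[X_T^{-\varepsilon}]\ge\exp\Big(-2\kappa-\frac12\int_0^{\tau_T}(1-a)^2du\Big)\,Q(A)^{\gamma}\,\big(E_Q[X_T\mathbf 1_A]\big)^{-\varepsilon}.
$$

With (4.4), this yields $Y(H)\le\Psi(a)+\frac12+(1+\beta)(2+\pi^2/8)N^{1/3}$. Finally, $2+\pi^2/8<13/4$. ∎

The next lemma compares $\Psi$ with the result of investing each income $I_j$ from the moment $u_j$. For a continuous path $w$, write

$$
\mathcal E_a(r,u;w)=\exp\Big(\int_r^ua\,dw-\frac12\int_r^ua^2\Big).
$$

The first integral is a finite sum, since $a$ is a step function.

**Lemma 4.2.** *Given the numbers (4.2), there exists $a\in\mathcal D$ such that, for every continuous path $B$, with $w_u=B_u+u$,*

$$
\log\sum_{j=0}^NI_j\,\mathcal E_a(u_j,\tau_T;w)\ \ge\ \Psi(a)+\beta\Big(\int_0^{\tau_T}(1-a)\,dB+\frac12\int_0^{\tau_T}(1-a)^2du\Big).
$$

**Proof.** Let $a_k$ be the value of $a$ on $[k,k+1)$. The function $\Psi$ is smooth and coercive in the real variables $a_k$ with $k<\tau_T$. Take a minimizer, and put

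$$
p_j=\frac{I_j}{\Sigma(a)}\exp\Big(\frac12\int_{u_j}^{\tau_T}a^2du\Big),\qquad\bar p_k=\sum_{j\le k}p_j.
$$

The first-order conditions read $\bar p_ka_k=\beta(1-a_k)$, that is, $a_k=\beta/(\beta+\bar p_k)$. We use the same formula for the remaining indices $k$. Since $\bar p$ is nondecreasing with values in $[0,1]$, we have $a\in\mathcal D$.

Put $v_u=B_u+\int_0^u(1-a)$. By Jensen's inequality and the first-order conditions,

$$
\begin{aligned}
\log\sum_jI_j\mathcal E_a(u_j,\tau_T;w)&=\log\Sigma(a)+\log\sum_jp_j\exp\Big(\int_{u_j}^{\tau_T}a\,dv\Big)\\
&\ge\log\Sigma(a)+\sum_jp_j\int_{u_j}^{\tau_T}a\,dv\\
&=\log\Sigma(a)+\beta\int_0^{\tau_T}(1-a)\,dv.
\end{aligned}
$$

Substituting the definition of $v$ gives the claim. ∎

### 4.2. Construction of the rule

The function $a$ in Lemma 4.2 depends on the future. Our rule will instead buy the best element of $\mathcal D$ in hindsight. The following estimate, proved in the Appendix, bounds its price.

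**Lemma 4.3.** *Let $B$ be a Brownian motion. For $v>0$, put $\mathcal S(v)=E[\sup_a\mathcal E_a(0,v;B)]$, where the supremum is over nonincreasing step functions with values in $[0,1]$. Then $\mathcal S$ is nondecreasing, and $\log\mathcal S(v)\le\frac32v^{1/3}$.*

Let $j<N$ be a nonnegative integer, let $u\in[j,N]$, and let $w$ be a continuous path on $[0,u]$. Define

$$
F_j(u,w)=E\Big[\sup_{a\in\mathcal D}\mathcal E_a(j,N;\tilde w)\Big],
$$

where $\tilde w$ is the path $w$ continued after $u$ by a Brownian motion. The number $\mathcal S_j=F_j(j,w)$ does not depend on $w$, and

$$
1\le\mathcal S_j\le\mathcal S(N),\qquad F_j(u,w)\ge\mathcal E_a(j,u;w)\quad\text{for all }a\in\mathcal D.\tag{4.6}
$$

Let $\Pi_t$ be the Euclidean projection on $\Gamma_t$. For $\rho>0$, put $\Theta_t(\rho)=\Pi_t(\rho\theta_t)/\rho$. The projection is a contraction which fixes $0$, so

$$
|\Theta_t(\rho)|\le1,\qquad|\Theta_t(\rho)-\Theta_t(\tilde\rho)|\le2|\rho-\tilde\rho|/\rho.\tag{4.7}
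$$

Its variational characterization gives

$$
\sup_{\eta\in\Gamma_t}\eta'\big(\theta_t-\Theta_t(\rho)\big)=\rho\,\Theta_t(\rho)'\big(\theta_t-\Theta_t(\rho)\big).\tag{4.8}
$$

We now construct a process $\vartheta$. The quantities $\tau$, $\iota$ and $I_j$ are attached to it, path by path, through (4.1) and (4.2). We also put

$$
\xi_t=\int_0^t\vartheta'(dW+\vartheta\,dr),\qquad w_{\tau_t}=\xi_t.
$$

The path $w$ is well defined, since $\xi$ is almost surely constant on the intervals where $\tau$ is constant.

Let $T_i$ be the first time at which $\tau$ reaches $i$, with $T_0=0$. At time $T_i$, the incomes $I_0,\dots,I_i$ and the path $w$ on $[0,i]$ are known. For $i\le u\le i+1$, the sum

$$
f(u,y)=\sum_{j\le i}\frac{I_j}{\mathcal S_j}F_j(u,w)
$$

depends on the part of $w$ after $i$ only through $y=w_u$.

Every element of $\mathcal D$ takes values in $[1/\gamma,1]$. Hence the slopes of $\log f(i+1,\cdot)$ lie in $[1/\gamma,1]$. The function $f(u,\cdot)$ is the Gaussian convolution of $f(i+1,\cdot)$ with variance $i+1-u$. Thus $f$ is smooth for $u<i+1$, is continuous up to $u=i+1$, and satisfies

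$$
f_u+\tfrac12f_{yy}=0,\qquad0<f/\gamma\le f_y\le f.\tag{4.9}
$$

From $T_i$ until $T_{i+1}\wedge T$, we set

$$
\rho_t=f_y(\tau_t,\xi_t),\qquad\vartheta_t=\Theta_t(\rho_t),\qquad\eta_t=\rho_t\vartheta_t\in\Gamma_t.\tag{4.10}
$$

By (4.7), this gives a stochastic differential equation for $(\tau,\xi)$ whose coefficients are bounded, and locally Lipschitz on $\{\tau<i+1\}$. It has a unique strong solution, which extends continuously to $T_{i+1}\wedge T$. Since $\tau_T\le T<N$, the construction ends after at most $N$ stages. By pathwise uniqueness, the strategy before time $t$ depends only on the coefficients before $t$.

By (4.8), the wealth satisfies $dX=\rho\,d\xi+\iota\,dt$. Itô's formula, (4.9) and induction on $i$ then give

$$
X_t=f(\tau_t,\xi_t)+\int_{T_i}^t\iota_r\,dr,\qquad T_i\le t\le T_{i+1}\wedge T.
$$

In words, the income stays in the bond until the clock reaches the next integer, and is then used to buy a new hindsight claim.

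In particular $X>0$ and $|\eta|\le X$, so (4.10) defines a forward rule. By (4.6), almost surely,

$$
X_T\ge\frac1{\mathcal S(N)}\sum_{j=0}^NI_j\,\mathcal E_a(u_j,\tau_T;w)\qquad\text{for all }a\in\mathcal D.\tag{4.11}
$$

**Proof of Theorem 2.1 (iii).** Fix a market and use the rule (4.10). Continue the martingale $\int\vartheta'dW$ after $T$ by an independent Brownian motion, and let $B$ be its Dambis–Dubins–Schwarz Brownian motion. Then $w_u=B_u+u$ on $[0,\tau_T]$, and $\tau_T<N$ is a stopping time of the time-changed filtration. Put

$$
\Xi=\sup_{a\in\mathcal D}\Big(-\int_0^{\tau_T}(1-a)\,dB-\frac12\int_0^{\tau_T}(1-a)^2du\Big).
$$

⋆ *First step: an inequality along each trajectory.* Fix an outcome $\omega$ for which (4.11) holds. The function $t\mapsto\vartheta_t(\omega)$ is deterministic, and its income $\iota$ is bounded. Since the market is deterministic, Lemma 4.1 applies to this function and bounds the number $V$. Choose $a$ by Lemma 4.2. The two lemmas and (4.11) give

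$$
\log X_T\ge V-C_N-\log\mathcal S(N)-\beta\,\Xi\qquad\text{a.s.}\tag{4.12}
$$

⋆ *Second step: integration.* Optional stopping, applied to a countable dense subset of $\mathcal D$, gives

$$
E[e^\Xi]\le E\Big[\sup_{a\in\mathcal D}\exp\Big(-\int_0^N(1-a)\,dB-\frac12\int_0^N(1-a)^2du\Big)\Big]\le\mathcal S(N).
$$

For the last inequality, pass to the Brownian motion $B_{N-u}-B_N$. This turns $1-a$ into a nonincreasing function with values in $[0,1]$.

Multiply (4.12) by $-\varepsilon$, exponentiate and take expectations. By Lemma 4.3,

$$
V-Y(H)\le C_N+(1+\beta)\log\mathcal S(N)\le\tfrac12+\tfrac{19}4(1+\beta)N^{1/3}\le6(1+\beta)(T+1)^{1/3}.\qquad∎
$$

## 5. Projected Strategy and Examples

The direct extension of the explicit formula of [13] is the *projected rule*

$$
\eta_t=\Pi_t(X_t\theta_t/\gamma),\qquad\frac1\gamma=\frac\beta{1+\beta}.\tag{5.1}
$$

By (4.7), the equation for $\log X$ has bounded Lipschitz coefficients. Hence (5.1) is a well-defined forward rule. We assume (H1) and (H2) in all three examples.

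**Example 5.1 (Conic constraints).** *If $K$ is a cone, the projected rule is optimal in every market.*

Here $\vartheta_t=\Pi_t\theta_t$ is deterministic, and $\iota=0$. Let $\widetilde Z=\mathcal E(-\int\vartheta'dW)_T$. Every admissible wealth process satisfies $E[\widetilde ZX_T]\le x$. Hölder's inequality gives

$$
e^{-\varepsilon\tau_T/(2\gamma^2)}=E\big[\widetilde Z^{\varepsilon/\gamma}\big]\le x^{\varepsilon/\gamma}\,E[X_T^{-\varepsilon}]^{1/\gamma}.
$$

Thus $V\le\log x+\tau_T/(2\gamma)$. The exposure $X_t\vartheta_t/\gamma$ produces a lognormal wealth which attains this bound. This proves Theorem 2.1 (i).

**Example 5.2 (Rectangular and other non-conic constraints).** *Suppose that $K$ is not a cone, for instance $K=[0,1]$, and that $\beta<\infty$. There is $\tilde c_\beta>0$ such that, for all large $T$, the projected rule loses at least $\tilde c_\beta T$ in some market.*

Use the market of Section 3 with $n=h=1$, $j_1=0$, $m=\lfloor\sqrt{T/(1+\ell)}\rfloor$ and $\bar L=T-L$. Then $L=m^2$, $a=1/(1+\varepsilon/2)$ and $M=xe^{a^2L/2}$. We have $x^{-s_0}r_1=M^{-\varepsilon}e^{-(1-a)^2L/2}$. For large $\Lambda$, Proposition 3.1 therefore gives

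$$
V\ge\log M+\tfrac\beta2(1-a)^2L-O(1).
$$

In the open phase, the projected rule has exposure $Xe_1/\gamma$ until $X$ reaches $\gamma\Lambda$. For large $\Lambda$, it follows that

$$
P(X_L\le M)\ge\tfrac12P(W_L^1\le-qL),\qquad q=1-\frac1{2\gamma}-\frac{\gamma a^2}2=1-a-\frac\gamma2\Big(a-\frac1\gamma\Big)^2.
$$

By (3.3) and Jensen's inequality,

$$
E[X_T^{-\varepsilon}]\ge E[(X_L+M)^{-\varepsilon}]\ge(2M)^{-\varepsilon}P(X_L\le M).
$$

The Gaussian tail estimate now yields

$$
V-Y(H)\ge\tfrac\beta2\big((1-a)^2-(q^+)^2\big)L-O(\log L).
$$

The coefficient of $L$ is positive, because $1/\gamma<a<1$. Since $L\sim T/(1+\ell)$, the claim follows.

**Example 5.3 (No model uncertainty).** *Take $\beta=\infty$, so that $Y(H)=E[\log X_T]$ and $\gamma=1$. For every $K$ and every market, the projected rule loses at most $\log(1+T/4)$.*

Let $\widehat X$ be its wealth, and put $\vartheta_t=\Theta_t(\widehat X_t)$. Let $X$ be any admissible wealth process, with exposure $\eta$. By Itô's formula and (4.8), the ratio $R=X/\widehat X$ has drift

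$$
\frac{\eta'(\theta-\vartheta)-R\iota}{\widehat X}\le\frac{\iota}{\widehat X}=\vartheta'(\theta-\vartheta)\le\frac14.
$$

Since $R\ge0$ and $R_0=1$, we get $E[R_T]\le1+T/4$. Jensen's inequality gives the claim.

For the logarithmic investor, the loss of order $T^{1/3}$ thus requires both a non-conic constraint on the amounts and model uncertainty.

## 6. Appendix

### 6.1. Proof of Lemma 4.3

Up to scaling, $\mathcal S(v)$ is the Wills functional of the set of monotone functions with values in $[0,1]$; see Mourtada [15] for this connection. The intrinsic volumes of that set were computed by Gao and Vitale [8], so we do not claim the lemma as new. We give a short derivation from the following result of Pitman and Uribe Bravo [19, Proposition 1 and Corollary 2].

*Let $\mathbf e$ be an exponential time with parameter $c$, independent of the Brownian motion $B$. The least concave majorant of $B$ on $[0,\mathbf e]$ is linear on countably many intervals of total length $\mathbf e$. The lengths $l$ and increments $y$ of these faces form a Poisson point process with intensity $e^{-cl}\,l^{-1}\,dl\,P(B_l\in dy)$.*

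The function $\mathcal S$ is nondecreasing, since a step function may be extended by $0$.

Let $\bar B$ be the concave majorant above. For a nonincreasing step function $a$, summation by parts gives $\int_0^{\mathbf e}a\,dB\le\int_0^{\mathbf e}a\,d\bar B$. Hence

$$
\sup_a\log\mathcal E_a(0,\mathbf e;B)\le\sum_{\text{faces}}\psi(l,y),\qquad\psi(l,y)=\max_{0\le\alpha\le1}\Big(\alpha y-\frac{\alpha^2l}2\Big)\ge0.
$$

Completing the square gives

$$
E\big[e^{\psi(l,B_l)}\big]=\int_{\mathbb R}\max_{0\le\alpha\le1}\frac{e^{-(y-\alpha l)^2/(2l)}}{\sqrt{2\pi l}}\,dy=1+\sqrt{\frac l{2\pi}}.
$$

By the exponential formula for Poisson point processes,

$$
e^{-cv}\mathcal S(v)\le E[\mathcal S(\mathbf e)]\le\exp\Big(\int_0^\infty\frac{e^{-cl}}{\sqrt{2\pi l}}\,dl\Big)=\exp\Big(\frac1{\sqrt{2c}}\Big).
$$

The choice $c=\frac12v^{-2/3}$ gives $\log\mathcal S(v)\le\frac32v^{1/3}$. ∎
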